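# On the Approximability of Modularity in Weighted Networks with Hubs: An Exponential Gap under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity clustering partitions a network into communities that contain more edge weight than a degree-preserving null model predicts. DasGupta and Desai gave a logarithmic approximation for weighted graphs of small maximum degree and asked whether the degree bound can be dropped.

We determine, up to the constant in the exponent, what can be guaranteed for arbitrary *weighted* graphs in terms of the optimum. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds modularity $e^{-O(1/\varepsilon)}$ whenever the optimum is at least $\varepsilon$. Under the Small-Set Expansion Hypothesis, for all small $\varepsilon$ it is NP-hard to distinguish optimum at least $\varepsilon$ from optimum at most $e^{-\Omega(1/\varepsilon)}$. Two nodes of large degree suffice for this hardness.

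More generally, suppose that boundedly many hubs hold a fraction $H\le 1/4$ of the total degree and that every other node holds a negligible fraction. Then the best approximation ratio at optimum $\varepsilon$ is $\exp(\Theta(H^2/\varepsilon))$ once $H^2/\varepsilon$ exceeds an absolute constant, assuming the same hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

## 1. Introduction

Interactions in biological and social systems differ in strength, so such systems are usually recorded as edge-weighted graphs. A standard way to find their *communities* is to maximize the *modularity* of Newman and Girvan [14, 15]. This measure compares the weight inside each community with its expected weight in a random graph with the same degrees.

Weighted networks often have *hubs*, nodes that carry a noticeable part of the total weight. The null model of modularity is designed to correct for such unequal degrees, yet the logarithmic approximation of DasGupta and Desai [5] excludes hubs. This paper studies the following question.

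> *If an arbitrary weighted network has a clustering of modularity $\varepsilon$, how good a clustering can be found in polynomial time?*

For the advantage of a maximum cut over a random cut, the corresponding answer is $\Theta(\varepsilon/\log(1/\varepsilon))$, with the hardness based on Unique Games [4, 12]. We show that for modularity the answer is positive but, under the Small-Set Expansion Hypothesis, exponentially smaller.

### 1.1. The Basic Setup for Weighted Graphs

Graphs have non-negative rational weights, no loops and no isolated nodes. They are undirected except in Section 5.1. We scale the adjacency matrix $A=[a_{u,v}]$ of $G=(V,E)$ so that its entries sum to $1$.

The *share* of a node $u$ is $\mu_u=\sum_v a_{u,v}$, its fraction of the total degree. We write $\mu(C)=\sum_{u\in C}\mu_u$ and $W=A-\mu\mu^{\mathrm T}$. The modularity of a set $C\subseteq V$ is

$$\mathsf M(C)=\mathbf 1_C^{\mathrm T}W\mathbf 1_C=\sum_{u,v\in C}a_{u,v}-\mu(C)^2 .$$

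A *clustering* is a partition $\mathcal S$ of $V$, and its modularity is $\mathsf M(\mathcal S)=\sum_{C\in\mathcal S}\mathsf M(C)$. The maximum over all clusterings is $\mathsf{OPT}\in[0,1)$. A *2-clustering* has at most two parts.

### 1.2. Brief History of Approximating Modularity

Brandes *et al.* [3] proved that maximizing modularity is NP-hard. DasGupta and Desai [5] proved APX-hardness. They also obtained logarithmic approximations for regular graphs of degree below $n/(2\ln n)$, and for weighted graphs whose normalized maximum degree is below roughly $n^{1/5}$. They identified the negative diagonal of $W$ as an obstacle to removing these bounds. In [6] they used small-set expansion algorithmically, to obtain a subexponential-time result for modularity close to $1$.

Dinh, Li and Thai [8] showed that deciding whether $\mathsf{OPT}>0$ is NP-hard for weighted graphs. This rules out every multiplicative ratio. However, the positive values in their reductions tend to $0$ with the size of the graph, so the result does not address networks whose modularity is a fixed constant.

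For arbitrary graphs, the known guarantees are additive. The error $0.4672$ of [8] was lowered to $0.42084$ by Kawase, Matsui and Miyauchi [11]. García-Soriano and Miyauchi [9] recently revisited the problem with Frieze–Jerrum rounding. An additive guarantee says nothing once $\mathsf{OPT}$ is below the error. To our knowledge, no algorithm was known to achieve modularity bounded away from $0$ on all weighted graphs with, say, $\mathsf{OPT}\ge 0.1$.

### 1.3. Informal Summary of Our Results

*All hardness results are for weighted graphs and assume the Small-Set Expansion Hypothesis (SSEH), stated in Section 3.1. The algorithms are unconditional and randomized, and they run in polynomial time for fixed $\varepsilon$ and a bounded number of designated hubs.*

**Hardness Results.** Let $H\le1/4$ and $\varepsilon\le H^2/4000$. Theorem 3.1 shows that it is NP-hard to distinguish

$$\mathsf{OPT}\ge\varepsilon\qquad\text{from}\qquad \mathsf{OPT}\le\varepsilon\, e^{-H^2/(400\varepsilon)} .$$

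This holds even when two hubs have total share $H$ and all other shares are arbitrarily small. In particular, no ratio polynomial in $1/\mathsf{OPT}$ is possible, even if the running time may depend arbitrarily on $\mathsf{OPT}$.

**Approximation Algorithms.** Suppose that $\mathsf{OPT}\ge\varepsilon$ and that the hubs have total share $H$. Theorem 4.1 finds a 2-clustering of expected modularity at least

$$10^{-5}\,\varepsilon\, e^{-9H^2/\varepsilon},$$

less a term that vanishes with the shares of the other nodes. This matches the hardness result up to constants. With no assumption on the degrees, Corollary 4.3 finds modularity $e^{-22/\varepsilon}$.

**The Degree Bound That Is Needed.** Corollary 4.4 locates the transition up to a constant factor. If all shares are at most $c\varepsilon$, one can find modularity $\Omega(\varepsilon)$. If shares up to $c'\varepsilon$ are allowed, then for small $\varepsilon$ it is NP-hard to find more than $e^{-\Omega(1/\varepsilon)}$. Here $c$ and $c'$ are absolute constants.

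**Directed Graphs, Alternative Objectives and Null Models.** Section 5 extends both bounds to directed graphs and to the max-min objective of [5]. For the Erdős–Rényi null model, in contrast, modularity $\varepsilon/16$ can be found in every weighted graph of optimum at least $\varepsilon$. The exponential loss therefore comes from the degree correction.

### 1.4. Comments on Our Results

**Where the exponential comes from.** The following intuition underlies both proofs. A community that avoids the hubs and takes a fraction $\alpha$ of the remaining graph pays a penalty of about $H^2\alpha^2$. If the remaining graph resembles Gaussian space with correlation about $\varepsilon$, the best such community gains about $\varepsilon\alpha^2\ln(1/\alpha)$. The gain exceeds the penalty only when $\ln(1/\alpha)$ is of order $H^2/\varepsilon$.

**Relationships to previous techniques.** Our reduction starts from the unordered tuples of Raghavendra, Steurer and Tulsiani [18]. Their theorem is aimed at correlation close to $1$. Ghoshal and Lee [10] used that framework at small correlation for densest subgraph problems. We need explicit constants at small correlation, so we give a direct proof using the inductive method of De, Mossel and Neeman [7]. A pair of nodes adjacent to all others also appears in the reduction of [8].

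The algorithm combines the low-global-correlation viewpoint of [2, 19] with subspace enumeration [1]. Rounding by several hyperplanes was applied to modularity in [8, 11]. We keep only one cell of the hyperplane arrangement and exclude the hubs from it.

**What is not claimed.** The hard instances can be scaled to polynomially bounded integer weights, but they are not simple unweighted graphs. The running time in Corollary 4.3 is doubly exponential in $1/\varepsilon$. We have not optimized any constants.

## 2. Basic Results on Two Clusters

The following facts are from [5]. We include the short proof.

**Lemma 2.1.**

**(a)** *Let $C\subseteq V$ and $\mathbf x=2\cdot\mathbf 1_C-\mathbf 1$. Then $\mathsf M(C)=\mathsf M(V\setminus C)=\frac14\mathbf x^{\mathrm T}W\mathbf x$. Hence $\{C,V\setminus C\}$ has modularity $2\mathsf M(C)=\frac12\mathbf x^{\mathrm T}W\mathbf x$.*

**(b)** $\displaystyle\mathsf{OPT}\le\max_{\mathbf x\in\{-1,1\}^V}\mathbf x^{\mathrm T}W\mathbf x=4\max_{C\subseteq V}\mathsf M(C)$.

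*Proof.* Part (a) follows from $W\mathbf 1=0$. For (b), give each cluster of an optimal clustering an independent uniform sign. The resulting vector satisfies $\mathbb E[\mathbf x^{\mathrm T}W\mathbf x]=\mathsf{OPT}$. ∎

## 3. Hardness for Graphs with Hubs

### 3.1. The Hypothesis and the Result

Let $G_0$ be a regular graph on a set $V_0$ of $n_0$ nodes, and let $K$ be its random walk operator. Inner products and norms of functions refer to the uniform probability measure.

**Small-Set Expansion Hypothesis** [17]. *For every $\eta>0$ there is a $\delta>0$ such that it is NP-hard to distinguish the following cases:*

- **(yes)** *some $S\subseteq V_0$ of size $\delta n_0$ has $\langle \mathbf 1_S,K\mathbf 1_S\rangle\ge(1-\eta)\delta$;*
- **(no)** *every $S\subseteq V_0$ of size $\delta n_0$ has $\langle \mathbf 1_S,K\mathbf 1_S\rangle\le\eta\delta$.*

We may assume that $n_0$ exceeds any given constant. We may also assume $\delta\le\eta$, since otherwise a random set violates the no case in every large graph.

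**Theorem 3.1.** *Assume SSEH. Fix rationals $H\in(0,1/4]$ and $\varepsilon,\tau>0$, and an even integer $N$ with*

$$2\le N\le \frac{H^2}{2000\,\varepsilon}.$$

*Consider weighted graphs in which $N$ nodes have share $H/N$ each and every other node has share at most $\tau$. On these graphs it is NP-hard to distinguish*

$$\mathsf{OPT}\ge\varepsilon\qquad\text{from}\qquad\mathsf{OPT}\le\varepsilon\,e^{-H^2/(400\varepsilon)} .$$

Section 3.2 constructs the part of the graph that contains no hubs. Section 3.3 attaches the hubs.

### 3.2. Weakly Correlated Instances

Fix $\rho\in(0,1/2]$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $(\xi,\xi')$ be standard normal variables with correlation $\rho$ and joint density $\phi_\rho$. For $p,q\in[0,1]$ put

$$\Gamma(p,q)=\Pr\left[\xi\le\Phi^{-1}(p),\ \xi'\le\Phi^{-1}(q)\right].$$

This function is smooth on $(0,1)^2$ and $1$-Lipschitz in each argument. Since $\rho\ge0$, it satisfies $\Gamma(p,q)\ge pq$. We need three further standard properties.

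**Lemma 3.2.** *For all real $a,b$ and all $\alpha\in[0,1]$:*

**(a)** $\Gamma_{pp}\,a^2+2\rho\,\Gamma_{pq}\,ab+\Gamma_{qq}\,b^2\le0$ *on $(0,1)^2$;*

**(b)** $\Gamma(\alpha,\alpha)-\alpha^2\le\rho\left(\frac2\pi+\rho\right)\alpha(1-\alpha)$;

**(c)** $\Gamma(\alpha,\alpha)\le\alpha^{2-2\rho}$.

*Proof.* (a) Put $s=\Phi^{-1}(p)$ and $t=\Phi^{-1}(q)$. Then $\Gamma_p=\Phi\big((t-\rho s)/\sqrt{1-\rho^2}\big)$, and

$$\Gamma_{pp}=-\frac{\rho\,\phi_\rho(s,t)}{\phi(s)^2},\qquad \Gamma_{pq}=\frac{\phi_\rho(s,t)}{\phi(s)\phi(t)},\qquad \Gamma_{qq}=-\frac{\rho\,\phi_\rho(s,t)}{\phi(t)^2}.$$

The expression in (a) therefore equals $-\rho\,\phi_\rho(s,t)\big(a/\phi(s)-b/\phi(t)\big)^2$.

(b) We may assume $0<\alpha<1$. Let $s=\Phi^{-1}(\alpha)$, and let $c_d$ be the Hermite coefficients of the indicator of $(-\infty,s]$. Then $\sum_{d\ge1}c_d^2=\alpha(1-\alpha)$ and $c_1^2=e^{-s^2}/(2\pi)$. Hence

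$$\Gamma(\alpha,\alpha)-\alpha^2=\sum_{d\ge1}\rho^dc_d^2\le\rho\,\frac{e^{-s^2}}{2\pi}+\rho^2\alpha(1-\alpha).$$

The square $[-|s|,|s|]^2$ lies in the disc of radius $\sqrt2\,|s|$. Comparing their Gaussian measures gives $(2\alpha-1)^2\le1-e^{-s^2}$, that is, $e^{-s^2}\le4\alpha(1-\alpha)$.

(c) Gaussian hypercontractivity gives $\Gamma(\alpha,\alpha)\le\alpha^{2/(1+\rho)}$ (see [16, Chapters 9 and 11]), and $2/(1+\rho)\ge2-2\rho$. ∎

**Theorem 3.3.** *Assume SSEH. Fix a rational $\rho\in(0,1/2]$ and $\gamma\in(0,1)$. For weighted graphs $G_1$ with all shares at most $\gamma$, it is NP-hard to distinguish the following cases:*

- **(completeness)** *some set $C$ has $|\mu(C)-\frac12|\le\gamma$ and $\mathsf M(C)\ge\frac{\ln2}{4}\rho-\gamma$;*
- **(soundness)** *every set $C$ has $\mathsf M(C)\le\Gamma(\alpha,\alpha)-\alpha^2+\gamma$, where $\alpha=\mu(C)$.*

*Proof.* We choose $\eta\le1/4$ below, as a function of $\rho$ and $\gamma$ only. Let $\delta$ and $G_0$ be as in the hypothesis. Put $R=\lceil(\ln2)/\delta\rceil$, so that

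$$\ln2\le R\delta\le\ln2+\eta<1.$$

A node of $G_1$ is a pair $([y],i)$. Here $[y]$ is the multiset of entries of a tuple $y\in V_0^R$, and $i\in\{1,\dots,n_0\}$. The weight of an ordered pair of nodes is the probability that the following experiment outputs it.

1. Choose $x\in V_0^R$ uniformly.
2. Independently for each $j$, let $x'_j=x_j$ with probability $\rho$, and otherwise choose $x'_j$ uniformly.
3. Obtain $y$ from $x$, and $y'$ from $x'$, by an independent random walk step in every coordinate.
4. Choose distinct $i,i'$ uniformly and output $\big(([y],i),([y'],i')\big)$.

These weights are symmetric, and there are no loops. Every share is at most $1/n_0\le\gamma$. Since $R$ is a constant, the construction takes polynomial time.

Let $\mathsf E$ be the operator that replaces a function on $V_0$ by its mean. The transition operator from $y$ to $y'$ is

$$T=\big(\rho K^2+(1-\rho)\mathsf E\big)^{\otimes R},$$

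which is positive semidefinite.

For a set $C$ of nodes, let $f_i(y)$ be the indicator of $([y],i)\in C$, and let $f$ be the average of the $f_i$. Then $f:V_0^R\to[0,1]$ is symmetric in its arguments and has mean $\alpha=\mu(C)$. By convexity, $\sum_i\langle f_i,Tf_i\rangle\ge n_0\langle f,Tf\rangle$. Therefore

$$\mathsf M(C)+\alpha^2=\frac{n_0^2\langle f,Tf\rangle-\sum_i\langle f_i,Tf_i\rangle}{n_0(n_0-1)}\le\langle f,Tf\rangle, \tag{1}$$

with equality when all the $f_i$ coincide.

#### 3.2.1. Proof of Completeness

Let $S$ be the set given by the yes case. Let $C$ consist of the nodes whose multiset avoids $S$. Its share is $\alpha=(1-\delta)^R=\frac12+O(\eta)$.

By the Cauchy–Schwarz inequality, $\|K\mathbf 1_S\|^2\ge(1-\eta)^2\delta$. Hence

$$\sigma:=\|K\mathbf 1_S\|^2-\delta^2\ge(1-3\eta)\delta .$$

Here $f(y)=\prod_j(1-\mathbf 1_S(y_j))$, and equality holds in (1). Thus

$$\mathsf M(C)+\alpha^2=\big((1-\delta)^2+\rho\sigma\big)^R\ge\alpha^2(1+\rho R\sigma).$$

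It follows that $\mathsf M(C)\ge\frac{\ln2}{4}\rho-O(\eta)$. Completeness holds once $\eta$ is small enough.

#### 3.2.2. Proof of Soundness

The no case is used only through the following lemma.

**Lemma 3.4.** *For all $M\ge1$ and $\zeta>0$, the following holds in the no case if $\eta$ is small enough in terms of $M$ and $\zeta$. Every $h:V_0\to[-1,1]$ with $\|h\|^2\le M\delta$ satisfies $\mathbb E|Kh|^3\le\zeta\delta$.*

*Proof.* Put $t=\zeta/(4M)$, $U=\{|Kh|>2t\}$ and $U'=\{|h|>t\}$. Since $\|Kh\|\le\|h\|$, both sets have density at most $M\delta/t^2$.

Split each of them into at most $\ell=\lceil3M/t^2\rceil$ pieces of size at most $\lfloor\delta n_0/2\rfloor$. Any two pieces lie in a common set of size $\delta n_0$. The no case therefore gives $\langle\mathbf 1_U,K\mathbf 1_{U'}\rangle\le\ell^2\eta\delta$.

On $U$ we have $2t<|Kh|\le t+K\mathbf 1_{U'}$, so $K\mathbf 1_{U'}>t$ there. Hence $U$ has density at most $\ell^2\eta\delta/t$, and

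$$\mathbb E|Kh|^3\le2t\,\|Kh\|^2+\frac{\ell^2\eta\delta}{t}\le\Big(\frac\zeta2+\frac{\ell^2\eta}{t}\Big)\delta .$$

It suffices to take $\eta\le\zeta t/(2\ell^2)$. ∎

We now fix the parameters. Put $\theta=\gamma/10$. The third derivatives of $\Gamma$ are bounded on $[\theta,1-\theta]^2$. So there is a constant $\Lambda=\Lambda(\rho,\theta)$ such that, within this square, the second-order Taylor expansion of $\Gamma$ with increment $(a,b)$ has error at most $\Lambda(|a|^3+|b|^3)$. Choose $\eta$ small enough for Section 3.2.1, and for Lemma 3.4 with $M=1/\theta$ and $\zeta=\gamma/(4\Lambda)$.

By (1), it suffices to prove $\langle f,Tf\rangle\le\Gamma(\alpha,\alpha)+\gamma$ for every symmetric $f:V_0^R\to[0,1]$ of mean $\alpha$. Let $g=K^{\otimes R}f$, so that

$$\langle f,Tf\rangle=\mathbb E[g(x)g(x')].$$

Write $g_j$ for the conditional expectation of $g$ given its first $j$ arguments, and put $r=R-\lfloor\theta R\rfloor$.

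**Step 1: the last coordinates contribute little.** Let $g=\sum_{I\subseteq\{1,\dots,R\}}g^I$ be the orthogonal (Efron–Stein) decomposition [16, Chapter 8]. Then

$$\mathbb E[g(x)g(x')]=\sum_I\rho^{|I|}\|g^I\|^2 .$$

The same formula for $g_r$ retains only the sets $I\subseteq\{1,\dots,r\}$. By symmetry, $\|g^I\|$ depends only on $|I|$. Among the sets of size $d$, a fraction at most $d\theta$ is discarded. Since $d\rho^d\le1$ and $\|g\|\le1$,

$$\mathbb E[g(x)g(x')]\le\mathbb E[g_r(x)g_r(x')]+\theta. \tag{2}$$

**Step 2: the first $r$ increments have small third moments.** Fix $j\le r$ and arbitrary $x_1,\dots,x_{j-1}$. Define

$$\Delta(u)=g_j(x_1,\dots,x_{j-1},u)-g_{j-1}(x_1,\dots,x_{j-1}).$$

Let $F(y_j,\dots,y_R)$ be the average of $f(y)$ over independent random neighbors $y_1,\dots,y_{j-1}$ of $x_1,\dots,x_{j-1}$. Put $h(u)=\mathbb E[F\mid y_j=u]-\mathbb EF$. Then $|h|\le1$. Since $K$ preserves the uniform measure, $\Delta=Kh$.

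The function $F$ takes values in $[0,1]$ and is symmetric in its $R-j+1>\theta R$ arguments. The functions $h(y_j),\dots,h(y_R)$ are its mutually orthogonal components of degree one. Hence

$$\theta R\,\|h\|^2\le\operatorname{Var}F\le\tfrac14 .$$

Since $R\delta\ge\ln2$, this gives $\|h\|^2\le\delta/\theta$. By Lemma 3.4,

$$\mathbb E|\Delta|^3\le\zeta\delta\qquad\text{for every } j\le r\text{ and every prefix }x_1,\dots,x_{j-1}. \tag{3}$$

**Step 3: comparison with the Gaussian case.** Consider the martingales

$$P_j=\theta+(1-2\theta)g_j(x),\qquad Q_j=\theta+(1-2\theta)g_j(x').$$

They take values in $[\theta,1-\theta]$, and they differ from $g_j(x)$ and $g_j(x')$ by at most $\theta$.

Condition on the first $j-1$ coordinates of both $x$ and $x'$. The next increments have the form $a(x_j)$ and $b(x'_j)$, for functions $a,b$ of mean zero, and

$$\mathbb E[a(x_j)b(x_j')]=\rho\langle a,b\rangle .$$

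Expand $\Gamma(P_j,Q_j)$ around $(P_{j-1},Q_{j-1})$. The linear term has mean zero. The quadratic term has mean

$$\tfrac12\,\mathbb E_u\big[\Gamma_{pp}\,a(u)^2+2\rho\,\Gamma_{pq}\,a(u)b(u)+\Gamma_{qq}\,b(u)^2\big],$$

which is at most $0$ by Lemma 3.2(a). By (3), the remainder has mean at most $2\Lambda\zeta\delta$. Summing over $j\le r$ and using $R\delta<1$, we get

$$\mathbb E\,\Gamma(P_r,Q_r)\le\Gamma(P_0,Q_0)+2\Lambda\zeta\le\Gamma(\alpha,\alpha)+2\theta+\frac\gamma2 .$$

Finally, $g_r(x)g_r(x')\le P_rQ_r+2\theta\le\Gamma(P_r,Q_r)+2\theta$. Together with (2), this gives

$$\langle f,Tf\rangle\le\Gamma(\alpha,\alpha)+5\theta+\frac\gamma2=\Gamma(\alpha,\alpha)+\gamma .$$

This completes the proof of Theorem 3.3. ∎

### 3.3. Attaching the Hubs

We now prove Theorem 3.1. The edges between the hubs impose a cost on any set that separates them. We choose this cost so that the set in the completeness case can pay it and no set in the soundness case can. This is possible because $\ln2>\frac23>\frac2\pi$.

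Define

$$c=60\varepsilon(N-1),\qquad w=1-2H+c,\qquad\lambda=H^2-c,\qquad\rho=\frac{90\varepsilon}{w}.$$

The assumptions give $\varepsilon\le H^2/4000$ and $c\le0.03H^2$. Consequently,

$$\tfrac12\le w\le1,\qquad0.97H^2\le\lambda\le H^2,\qquad\rho<0.003 .$$

Put $s=\varepsilon e^{-H^2/(400\varepsilon)}$, and note that $s\le e^{-10}\varepsilon$. Let $G_1$ be an instance of Theorem 3.3 with this $\rho$ and with $\gamma=\min\{s/5,\tau\}$. Write $a^{(1)}$, $\mu^{(1)}$ and $\mathsf M_1$ for its weights, shares and modularity.

Form $G$ by adding $N$ hubs to $G_1$, with the following symmetric weights.

| Pair | Weight |
|---|---|
| nodes $u,v$ of $G_1$ | $w\,a^{(1)}_{u,v}$ |
| a node $u$ of $G_1$ and a hub | $(H-c)\,\mu^{(1)}_u/N$ |
| two distinct hubs | $60\varepsilon/N$ |

Over ordered pairs, the weights sum to $w+2(H-c)+c=1$. Each hub has share $H/N$. A node $u$ of $G_1$ has share $(1-H)\mu^{(1)}_u\le\tau$.

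**Lemma 3.5.** *Let $C$ consist of $\beta N$ hubs and a set $C_1$ of nodes of $G_1$ with $\mu^{(1)}(C_1)=\alpha$. Then*

$$\mathsf M(C)=w\,\mathsf M_1(C_1)-\lambda(\alpha-\beta)^2-60\varepsilon\,\beta(1-\beta). \tag{4}$$

*Proof.* The ordered pairs of hubs in $C$ have total weight $60\varepsilon\beta(\beta N-1)=c\beta^2-60\varepsilon\beta(1-\beta)$. The total weight inside $C$ is therefore

$$w\big(\mathsf M_1(C_1)+\alpha^2\big)+2(H-c)\alpha\beta+c\beta^2-60\varepsilon\beta(1-\beta).$$

Subtract $\mu(C)^2=\big((1-H)\alpha+H\beta\big)^2$ and use the identity

$$w\alpha^2+2(H-c)\alpha\beta+c\beta^2-\big((1-H)\alpha+H\beta\big)^2=-\lambda(\alpha-\beta)^2. \q\quad ∎$$

#### 3.3.1. Proof of Completeness

Take the set given by Theorem 3.3, together with half of the hubs. By (4) and $w\rho=90\varepsilon$,

$$\mathsf M(C)\ge\frac{90\ln2-60}{4}\,\varepsilon-\gamma-\gamma^2\ge0.59\,\varepsilon-2\gamma\ge\frac\varepsilon2 .$$

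Lemma 2.1(a) gives $\mathsf{OPT}\ge\varepsilon$.

#### 3.3.2. Proof of Soundness

Let $C$ be any set, with $C_1$, $\alpha$ and $\beta$ as in Lemma 3.5. Since $90(2/\pi+0.003)<58$, Theorem 3.3 and Lemma 3.2(b) give

$$w\,\mathsf M_1(C_1)\le58\varepsilon\,\alpha(1-\alpha)+\gamma. \tag{5}$$

**Case I: $C$ contains some but not all of the hubs.** Then $\beta(1-\beta)\ge1/(2N)$. Also, $\alpha(1-\alpha)\le\beta(1-\beta)+|\alpha-\beta|$. By (4) and (5),

$$\begin{aligned}\mathsf M(C)&\le\gamma-2\varepsilon\beta(1-\beta)+58\varepsilon|\alpha-\beta|-\lambda(\alpha-\beta)^2\\&\le\gamma-\frac\varepsilon N+\frac{841\,\varepsilon^2}{\lambda}\le\gamma .\end{aligned}$$

The last step uses $N\le H^2/(2000\varepsilon)$ and $\lambda\ge0.97H^2$.

**Case II: $C$ contains all of the hubs or none.** By Lemma 2.1(a), we may assume $\beta=0$. Theorem 3.3, Lemma 3.2(c) and (4) give

$$\mathsf M(C)\le w\,\alpha^{2-2\rho}-(w+\lambda)\alpha^2+\gamma .$$

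Suppose that $\mathsf M(C)>\gamma$. Then $\alpha>0$ and $\alpha^{-2\rho}>1+\lambda/w$. Since $\lambda/w\le1/8$, we have $\ln(1+\lambda/w)\ge\frac{15}{16}\lambda/w$. Hence

$$\ln\frac1\alpha>\frac{15}{16}\cdot\frac{\lambda}{2\rho w}=\frac{\lambda}{192\,\varepsilon}\ge\frac{H^2}{200\,\varepsilon}.$$

Now (4) and (5) give $\mathsf M(C)\le58\varepsilon\,e^{-H^2/(200\varepsilon)}+\gamma$.

This last bound therefore holds for every set $C$. By Lemma 2.1(b),

$$\mathsf{OPT}\le232\,\varepsilon\,e^{-H^2/(200\varepsilon)}+4\gamma\le\Big(232\,e^{-10}+\frac45\Big)s<s .$$

This completes the proof of Theorem 3.1. ∎

## 4. Approximation Algorithms for Arbitrary Degrees

### 4.1. A Matching Guarantee

**Theorem 4.1.** *There is a randomized algorithm with the following property. Its input is a weighted graph, a rational $\varepsilon\in(0,1)$ and a set $Z\subseteq V$ of designated hubs. Put*

$$H=\mu(Z),\qquad \mathsf D=\sum_{u\notin Z}\mu_u^2 .$$

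*If $\mathsf{OPT}\ge\varepsilon$, the algorithm returns a 2-clustering of expected modularity at least*

$$10^{-5}\,\varepsilon\,e^{-9H^2/\varepsilon}-\mathsf D .$$

*Its running time is $2^{|Z|}\exp\big((\varepsilon^{-1}e^{1+H^2/\varepsilon})^{O(1)}\big)$ times a polynomial in the input length.*

Note that $\mathsf D$ is at most the largest share outside $Z$. The proof uses one elementary estimate.

**Lemma 4.2.** *Let $J\ge2$ be even, and put $k(t)=\left(1+\frac2\pi\arcsin t\right)^J$. For all $t\in[-1,1]$,*

$$1+\frac{2J}{\pi}\,t\le k(t)\le1+2^J|t| .$$

*Proof.* Write $t=\sin\varphi$ with $|\varphi|\le\pi/2$, and put $z=(1+2\varphi/\pi)^2$. We have $|\varphi-\sin\varphi|\le|\varphi|^3/6\le\varphi^2/\pi$. Therefore

$$z-1-\frac4\pi t=\frac4\pi\Big(\varphi-\sin\varphi+\frac{\varphi^2}\pi\Big)\ge0 .$$

The lower bound follows from Bernoulli's inequality $z^{J/2}\ge1+\frac J2(z-1)$. For the upper bound, $k(t)\le(1+|t|)^J\le1+2^J|t|$ by convexity. ∎

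*Proof of Theorem 4.1.* Put $L=V\setminus Z$. Let $A_L$ be the submatrix of $A$ indexed by $L$, and let $\Pi=\operatorname{Diag}(\mu_u:u\in L)$. Let $J$ be the least even integer with

$$J\ge2\pi\Big(1+\frac{H^2}{\varepsilon}\Big),$$

and put $\kappa=4^{-J-1}\varepsilon^2$. Since $4^{2\pi+2}<10^5$ and $2\pi\ln4<9$,

$$4^{-J}\ge10^{-5}e^{-9H^2/\varepsilon}. \tag{6}$$

Consider the following semidefinite program and its dual, over matrices indexed by $L$:

$$\text{maximize }\ \operatorname{tr}(A_LX)\quad\text{subject to}\quad0\preceq X\preceq\kappa\,\Pi^{-1},\quad X_{u,u}\le1\ \ (u\in L);$$

$$\text{minimize }\ \sum_{u\in L}y_u+\kappa\operatorname{tr}(\Pi^{-1}Y)\quad\text{subject to}\quad\operatorname{Diag}(y)+Y\succeq A_L,\quad y\ge0,\quad Y\succeq0 .$$

Both programs are strictly feasible, so their optimal values agree. Solving them to accuracy $\varepsilon/8$ produces either a primal solution of value at least $\varepsilon/4$ or a dual solution of value at most $\varepsilon/2$.

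**(a) The Case of a Primal Solution of Value at Least $\varepsilon/4$.**

The matrix $\Pi^{1/2}X\Pi^{1/2}$ has trace at most $1$ and eigenvalues in $[0,\kappa]$. By the Cauchy–Schwarz inequality,

$$\sum_{u,v\in L}\mu_u\mu_v|X_{u,v}|\le\big\|\Pi^{1/2}X\Pi^{1/2}\big\|_F\le\sqrt\kappa. \tag{7}$$

Raise the diagonal entries of $X$ to $1$. The resulting matrix $X'$ is the Gram matrix of unit vectors $(\mathbf z_u)_{u\in L}$. This change does not affect the objective value, and it adds at most $\mathsf D$ to the left side of (7).

Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_J$, and let

$$C=\{u\in L:\ \mathbf g_j\cdot\mathbf z_u\ge0\ \text{ for all }j\}.$$

The algorithm returns $\{C,V\setminus C\}$.

A random half-space through the origin contains two unit vectors of inner product $t$ with probability $\frac14(1+\frac2\pi\arcsin t)$. Thus $\Pr[u,v\in C]=4^{-J}k(X'_{u,v})$. Apply the lower bound of Lemma 4.2 to the edges and its upper bound to the null model:

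$$\begin{aligned}4^J\,\mathbb E[\mathsf M(C)]&=\sum_{u,v\in L}(a_{u,v}-\mu_u\mu_v)\,k(X'_{u,v})\\&\ge\mathsf M(L)+\frac{2J}{\pi}\cdot\frac\varepsilon4-2^J\big(\sqrt\kappa+\mathsf D\big).\end{aligned} \tag{8}$$

Lemma 2.1(a) gives $\mathsf M(L)=\mathsf M(Z)\ge-H^2$. By the choice of $J$, the second term is at least $\varepsilon+H^2$. By the choice of $\kappa$, we have $2^J\sqrt\kappa=\varepsilon/2$. Hence the expected modularity of the output is

$$2\,\mathbb E[\mathsf M(C)]\ge4^{-J}\varepsilon-\mathsf D .$$

By (6), this is the required bound.

**(b) The Case of a Dual Solution of Value at Most $\varepsilon/2$.**

Write $Y=B^{\mathrm T}B$. Then

$$\sum_uy_u\le\frac\varepsilon2,\qquad\|B\Pi^{-1/2}\|_F^2\le\frac{\varepsilon}{2\kappa}.$$

Every $\mathbf x_L\in[-1,1]^L$ satisfies $\|\Pi^{1/2}\mathbf x_L\|_2\le1$. Hence the vectors $B\mathbf x_L$ lie in a fixed ellipsoid whose squared semi-axes sum to at most $\varepsilon/(2\kappa)$.

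At most $8/\kappa$ of these semi-axes exceed $\sqrt\varepsilon/4$. Projecting onto their span moves each point of the ellipsoid by at most $\sqrt\varepsilon/4$. In that span, take a grid $\mathcal N$ that comes within $\sqrt\varepsilon/4$ of every point of the ball of radius $\sqrt{\varepsilon/(2\kappa)}$. The grid needs only $(1/\kappa)^{O(1/\kappa)}$ points, and every $B\mathbf x_L$ is within $\sqrt\varepsilon/2$ of one of them.

For each $\mathbf b\in\mathcal N$ and each $\mathbf x_Z\in\{-1,1\}^Z$, maximize the following function over $\mathbf x_L\in[-1,1]^L$:

$$F_{\mathbf b}(\mathbf x)=\mathbf x^{\mathrm T}W\mathbf x+\sum_{u\in L}y_u(1-x_u^2)-\|B\mathbf x_L-\mathbf b\|_2^2 .$$

Its quadratic part in $\mathbf x_L$ has the matrix

$$A_L-\mu_L\mu_L^{\mathrm T}-\operatorname{Diag}(y)-Y\preceq0 .$$

Each of these problems is therefore a concave maximization, solvable in polynomial time.

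By Lemma 2.1(b), some sign vector $\mathbf x^*$ has $\mathbf x^{*\mathrm T}W\mathbf x^*\ge\varepsilon$. For the grid point $\mathbf b$ nearest to $B\mathbf x^*_L$, we get $F_{\mathbf b}(\mathbf x^*)\ge3\varepsilon/4$. So the best pair $(\mathbf b,\mathbf x)$ found satisfies

$$\mathbf x^{\mathrm T}W\mathbf x\ge F_{\mathbf b}(\mathbf x)-\sum_uy_u\ge\frac\varepsilon4 .$$

Round each $x_u$, $u\in L$, independently to a sign $\hat x_u$ of mean $x_u$. The coordinates in $Z$ are already signs. Since $W_{u,u}=-\mu_u^2$,

$$\mathbb E[\hat{\mathbf x}^{\mathrm T}W\hat{\mathbf x}]=\mathbf x^{\mathrm T}W\mathbf x-\sum_{u\in L}\mu_u^2(1-x_u^2)\ge\frac\varepsilon4-\mathsf D .$$

The corresponding 2-clustering has expected modularity at least $\varepsilon/8-\mathsf D$, which exceeds the required bound.

The running time is dominated by the $2^{|Z|}|\mathcal N|$ concave programs, and (6) gives $1/\kappa=O(\varepsilon^{-2}e^{9H^2/\varepsilon})$. In both cases the slack in the constants absorbs the errors of finite-precision arithmetic. ∎

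### 4.2. Removing the Degree Bound

**Corollary 4.3.**

**(a)** *Given a rational $\varepsilon\in(0,1)$ and any weighted graph with $\mathsf{OPT}\ge\varepsilon$, one can find, with probability at least $2/3$, a 2-clustering of modularity at least $e^{-22/\varepsilon}$. The running time is $2^{2^{O(1/\varepsilon)}}$ times a polynomial in the input length.*

**(b)** *Assume SSEH. For every fixed rational $\varepsilon\in(0,1/64000]$, it is NP-hard to distinguish weighted graphs with $\mathsf{OPT}\ge\varepsilon$ from those with $\mathsf{OPT}\le\varepsilon\,e^{-1/(6400\varepsilon)}$.*

*Proof.* (a) Put $\tau=\varepsilon e^{-9/\varepsilon}/(2\cdot10^5)$ and $Z=\{u:\mu_u>\tau\}$. Then $|Z|<1/\tau$, $H\le1$ and $\mathsf D\le\tau$. Theorem 4.1 gives expected modularity at least $\tau$.

Since modularity is at most $1$, a single run reaches $\tau/2$ with probability at least $\tau/2$. Return the best of $O(1/\tau)$ runs. Finally, $\ln(1/\varepsilon)\le1/\varepsilon-1$ gives

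$$\ln(2/\tau)\le10/\varepsilon+12\le22/\varepsilon .$$

(b) Apply Theorem 3.1 with $H=1/4$ and $N=2$. ∎

**Corollary 4.4.** *Fix a rational $\varepsilon\in(0,1/64000]$.*

**(a)** *If $\mathsf{OPT}\ge\varepsilon$ and all shares are at most $10^{-6}\varepsilon$, then expected modularity $9\cdot10^{-6}\varepsilon$ can be achieved in polynomial time.*

**(b)** *Under SSEH, the hardness in Corollary 4.3(b) holds even if all shares are at most $16000\,\varepsilon$.*

*Proof.* For (a), use Theorem 4.1 with $Z=\emptyset$. For (b), use Theorem 3.1 with $H=1/4$, $\tau=\varepsilon$, and the largest even $N\le1/(32000\varepsilon)$. Then $N\ge1/(64000\varepsilon)$, so $H/N\le16000\,\varepsilon$. ∎

## 5. Other Results

### 5.1. Directed Weighted Graphs

For a directed graph, again scale the weights to sum to $1$. Let $\mu^{\mathrm{out}}$ and $\mu^{\mathrm{in}}$ be the vectors of row sums and column sums of $A$. Leicht and Newman [13] define

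$$\mathsf M(C)=\sum_{u,v\in C}a_{u,v}-\mu^{\mathrm{out}}(C)\,\mu^{\mathrm{in}}(C).$$

We take the shares to be $\mu=(\mu^{\mathrm{out}}+\mu^{\mathrm{in}})/2$.

**Theorem 5.1.** *Theorems 3.1 and 4.1 hold, under the same assumptions, for directed weighted graphs.*

*Proof.* For hardness, replace each edge by two opposite arcs of the same weight.

For the algorithm, put $\bar A=(A+A^{\mathrm T})/2$ and $\nu=(\mu^{\mathrm{out}}-\mu^{\mathrm{in}})/2$. Directed modularity is the quadratic form of

$$W=\bar A-\mu\mu^{\mathrm T}+\nu\nu^{\mathrm T}.$$

This matrix satisfies $W\mathbf 1=0$, so Lemma 2.1 still holds. Solve the semidefinite programs for $\bar A$. In case (a), the additional term $\nu\nu^{\mathrm T}$ can only increase the modularity.

In case (b), append $\nu_L^{\mathrm T}$ to $B$ as an extra row, which keeps $F_{\mathbf b}$ concave. Since $|\nu_u|\le\mu_u$, this increases $\|B\Pi^{-1/2}\|_F^2$ by at most $1$, so the grid still has $(1/\kappa)^{O(1/\kappa)}$ points. The final rounding loses at most $\mathsf D$, because $W_{u,u}\ge-\mu_u^2$. ∎

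### 5.2. Alternative Objective: Max-Min Modularity

DasGupta and Desai [5] also proposed maximizing $\min_{C\in\mathcal S}\mathsf M(C)$. By Lemma 2.1, this optimum equals $\max_C\mathsf M(C)$ and lies between $\mathsf{OPT}/4$ and $\mathsf{OPT}/2$. Our algorithm returns two clusters of equal modularity. Hence Theorems 3.1 and 4.1 carry over to this objective, with different absolute constants.

### 5.3. Alternative Null Model: Erdős–Rényi

For the Erdős–Rényi null model on $n$ nodes, we replace $\mu_u\mu_v$ by $1/n^2$ in the definition of $W$. Let $\mathsf{OPT}^{\mathsf{ER}}$ be the resulting optimum. With this null model, hubs cause no exponential loss.

**Proposition 5.2.** *Given a rational $\varepsilon\in(0,1)$ and any weighted graph with $\mathsf{OPT}^{\mathsf{ER}}\ge\varepsilon$, one can find a clustering of expected Erdős–Rényi modularity at least $\varepsilon/16$. The running time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length.*

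*Proof.* If $n<240/\varepsilon$, use exhaustive search. Assume from now on that $n\ge240/\varepsilon$.

The entries of $W$ still sum to zero. Hence a sign vector $\mathbf x$ defines a 2-clustering of value $\frac12\mathbf x^{\mathrm T}W\mathbf x$. The random-sign argument of Lemma 2.1(b) gives $\max_{\mathbf x}\mathbf x^{\mathrm T}W\mathbf x\ge\varepsilon$.

Follow the proof of Theorem 4.1 with $L=V$, $J=2$, $\kappa=(\varepsilon/100)^2$, and $1/n$ in place of each $\mu_u$. Then $\mathsf D=1/n$, and case (b) gives expected value at least $\varepsilon/8-1/n$.

In case (a), return all four cells of the two hyperplanes as clusters. Each cell satisfies (8) with $\mathsf M(L)=0$, so the expected total is at least

$$\frac{\varepsilon}{4\pi}-\frac{\varepsilon}{100}-\frac1n\ge\frac{\varepsilon}{15}-\frac1n .$$

Since $n\ge240/\varepsilon$, both cases give at least $\varepsilon/16$. ∎
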